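# A Short Proof of the Agnostic Guarantee for Monte Carlo Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

The DAgger-MC algorithm learns a model for a one-ply Monte Carlo planner without assuming that any model in the class is correct. Talvitie (2015) bounds its loss in terms of the best achievable prediction error, the learner's regret, and the limitations of the planner. This paper gives a short, self-contained proof of that bound, using three applications of one elementary identity. Every term of the resulting bound is at most half the original one, and the coefficient of the prediction error is sharp. Small examples show that one index in the published statement must be corrected, and that the key lemma of the published argument, which is not needed here, is false as stated.

## 1 Introduction

A model-based reinforcement learning agent usually has both an imperfect model and an imperfect planner. Ross and Bagnell (2012) addressed the first difficulty with DAgger, which reduces system identification to online learning even in the *agnostic* setting, where the true dynamics may lie outside the model class. Talvitie (2015) addressed the second for one-ply Monte Carlo planning (Tesauro and Galperin 1996). The resulting algorithm, DAgger-MC, also trains the model along the planner's rollouts. Its guarantee, Theorem 2 of that paper, is the subject of this one.

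The original argument has several stages. It adds an artificial initial state, adapts a Bellman residual bound of Munos (2007), splits the residual into three parts, and regroups the resulting distributions. It then applies a simulation lemma. Later papers reuse its central lemma (Talvitie 2017; 2018), and we know of no other proof of the guarantee.

The proof given here never estimates the Bellman optimality residual of the planner's values. It passes from the value of the comparison policy to the value of the executed policy by way of the rollout policy's true value and its value in the model. Each step takes one line, and the steps add up to the bound.

The tools are standard. The identity used throughout underlies both the performance difference lemma (Kakade and Langford 2002) and the simulation lemma (Kearns and Singh 2002). The closest argument is that of Xie and Jiang (2020, Lemma 1 and Theorem 2), who join two applications of it by a greedy comparison at the initial state. Vemula et al. (2023) similarly telescope one model value function along two policies. The treatment of estimation error is that of approximate policy improvement (Bertsekas and Tsitsiklis 1996), and the passage to $L_1$ error and regret follows Ross and Bagnell (2012). The contribution here is to arrange these tools so that model error appears only where DAgger-MC collects data.

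Sections 3.1 and 4 contain the whole proof. The examples in Section 5 are not part of it.

## 2 Preliminaries

Consider a Markov decision process with discrete states, finitely many actions, initial distribution $\mu$, transition probabilities $P^a_{s,s'}$, and discount factor $\gamma\in[0,1)$. The reward function $R$ is known and takes values in $[R_{min},R_{max}]$. Write
$$\Delta=R_{max}-R_{min},\qquad H=\frac1{1-\gamma}.$$

Functions of state-action pairs are column vectors and distributions are row vectors, so $\phi f=\mathrm E_{(s,a)\sim\phi}[f(s,a)]$. Inequalities and absolute values are entrywise. For a policy $\sigma$, let
$$f(s,\sigma)=\sum_a\sigma(a\mid s)f(s,a),\qquad \mu^\sigma(s,a)=\mu(s)\sigma(a\mid s).$$
Let $B^\sigma_{(s,a),(s',a')}=P^a_{s,s'}\,\sigma(a'\mid s')$ be the state-action transition matrix, and define
$$T^\sigma f=R+\gamma B^\sigma f,\qquad G^\sigma=\sum_{t\ge0}(\gamma B^\sigma)^t=(I-\gamma B^\sigma)^{-1}.$$
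Note that $G^\sigma\ge I$ and that each row of $G^\sigma$ sums to $H$.

The value functions of $\sigma$ are $Q^\sigma=G^\sigma R$ and $V^\sigma(s)=Q^\sigma(s,\sigma)$. Its return is $J(\sigma)=\mathrm E_{s\sim\mu}[V^\sigma(s)]=\mu^\sigma Q^\sigma$. Its discounted state-action distribution, starting from $\phi$, is $\delta^\sigma_\phi=(1-\gamma)\phi G^\sigma$. Starting from $\mu$, it is $D^\sigma_\mu=(1-\gamma)\mu^\sigma G^\sigma$.

For any bounded $f$, multiplying $T^\sigma f-f=R-(I-\gamma B^\sigma)f$ by $G^\sigma$ gives the identity we need:
$$Q^\sigma-f=G^\sigma(T^\sigma f-f).\tag{1}$$

### 2.1 The DAgger-MC Algorithm

A *model* $\hat P$ is a transition kernel on the same states and actions, chosen from a class $\mathcal M$ that need not contain $P$. Its prediction error is
$$\mathcal L_{\hat P}(s,a)=\|P^a_{s,\cdot}-\hat P^a_{s,\cdot}\|_1.$$
Fix a rollout policy $\pi_r$, and let $\hat Q^{\pi_r}$ and $\hat V^{\pi_r}$ be its value functions in the model. The one-ply Monte Carlo planner averages sampled rollouts to form a bounded estimate $\bar Q$ of $\hat Q^{\pi_r}$, and returns a policy that is greedy with respect to $\bar Q$. As in the original analysis, $\bar Q$ is held fixed while that policy is executed. The quality of $\pi_r$ is measured by its Bellman residual
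$$b=\|TV^{\pi_r}-V^{\pi_r}\|_\infty,\qquad\text{where } TV^{\pi_r}(s)=\max_aQ^{\pi_r}(s,a).$$

DAgger-MC is given an exploration distribution $\nu$ over state-action pairs. In iteration $i$ it plans in the model $\hat P_i$, obtaining $\bar Q_i$ and a greedy policy $\pi_i$. It then starts rollouts of $\pi_r$ in the real system from
$$\xi_i=\tfrac12D^{\pi_i}_\mu+\tfrac14\nu+\tfrac14\big((1-\gamma)\mu^{\pi_i}+\gamma\nu B^{\pi_i}\big).$$
These yield training transitions at pairs drawn from $\delta_i=\delta^{\pi_r}_{\xi_i}$, which an online learner uses to choose $\hat P_{i+1}$.

Thus $\delta_i$ is the distribution generated by the plan from $\hat P_i$. This is the convention of Ross and Bagnell (2012), to whose argument Talvitie (2015) defers. The latter paper prints $\pi_{i-1}$ in the definition of $\xi_i$. That must be read as an indexing slip: $\pi_0$ is undefined, and Section 5 shows that the theorem would be false with this lag.

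## 3 Bounding Error For MC Planning

The following lemma concerns a single model and the plan obtained from it.

**Lemma 1.** *Let $\hat\pi$ be greedy with respect to $\bar Q$, and let $\epsilon=\|\bar Q-\hat Q^{\pi_r}\|_\infty$. Let $\pi$ be any policy, and suppose the distribution $\xi$ and the constant $\kappa$ satisfy $D^\pi_\mu+D^{\hat\pi}_\mu\le\kappa\xi$. Then*
$$J(\pi)-J(\hat\pi)\le\tfrac12\kappa\gamma\Delta H^3\,\delta^{\pi_r}_\xi\mathcal L_{\hat P}+2H\epsilon+\gamma Hb.$$

The first term charges for prediction errors along rollouts started from $\xi$. The second charges for sampling and truncating the planner's rollouts. The third charges for the choice of rollout policy, and vanishes when that policy is optimal.

### 3.1 Proof of Lemma 1

*Proof.* Abbreviate $Q=Q^{\pi_r}$ and $\hat Q=\hat Q^{\pi_r}$, and let $e=|T^{\pi_r}\hat Q-\hat Q|$. By the definition of $b$ and the greediness of $\hat\pi$, every pair $(s,a)$ satisfies
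$$Q(s,a)\le Q(s,\pi_r)+b,\qquad \hat Q(s,a)\le\bar Q(s,\hat\pi)+\epsilon\le\hat Q(s,\hat\pi)+2\epsilon.\tag{2}$$
Applying (2) at the next state gives
$$T^\pi Q-Q\le\gamma b,\qquad \hat Q-T^{\hat\pi}\hat Q\le\hat Q-T^{\pi_r}\hat Q+2\gamma\epsilon\le e+2\gamma\epsilon.$$
Therefore
$$\begin{aligned}
J(\pi)-\mu^\pi Q&\le\gamma Hb&&\text{by (1) with }\sigma=\pi,\\
\mu^\pi Q-\mu^\pi\hat Q&\le\mu^\pi G^{\pi_r}e&&\text{by (1) with }\sigma=\pi_r,\\
\mu^\pi\hat Q-\mu^{\hat\pi}\hat Q&\le2\epsilon&&\text{by (2)},\\
\mu^{\hat\pi}\hat Q-J(\hat\pi)&\le HD^{\hat\pi}_\mu e+2\gamma H\epsilon&&\text{by (1) with }\sigma=\hat\pi.
\end{aligned}$$
Adding the four lines and using $1+\gamma H=H$,
$$J(\pi)-J(\hat\pi)\le\big(\mu^\pi G^{\pi_r}+HD^{\hat\pi}_\mu\big)e+2H\epsilon+\gamma Hb.\tag{3}$$

It remains to bound the two factors of the first term. Since $\mu^\pi\le\mu^\pi G^\pi=HD^\pi_\mu$ and $I\le G^{\pi_r}$,
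$$\mu^\pi G^{\pi_r}+HD^{\hat\pi}_\mu\le H\big(D^\pi_\mu+D^{\hat\pi}_\mu\big)G^{\pi_r}\le\kappa H^2\delta^{\pi_r}_\xi.$$
The values of $\hat V^{\pi_r}$ lie within $\Delta H/2$ of the constant $m=H(R_{min}+R_{max})/2$, and the entries of $P^a_{s,\cdot}-\hat P^a_{s,\cdot}$ sum to zero. So the Bellman equation of the model gives
$$e(s,a)=\gamma\Big|\sum_{s'}\big(P^a_{s,s'}-\hat P^a_{s,s'}\big)\big(\hat V^{\pi_r}(s')-m\big)\Big|\le\tfrac12\gamma\Delta H\,\mathcal L_{\hat P}(s,a).$$
Substituting these two bounds into (3) proves the lemma. $\square$

### 3.2 Relationship Between the Bounds

Talvitie (2015) works with the distribution
$$\xi^{\pi,\hat\pi}=\tfrac12D^{\hat\pi}_\mu+\tfrac14D^\pi_\mu+\tfrac14\big((1-\gamma)\mu^{\hat\pi}+\gamma D^\pi_\mu B^{\hat\pi}\big).$$
It satisfies the hypothesis of Lemma 1 with $\kappa=4$. This recovers Lemma 5 of that paper, with the same first term and smaller second and third terms.

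The original route to that result passes through its Lemma 3, which asserts that
$$J(\pi)-J(\hat\pi)\le4H\,\xi^{\pi,\hat\pi}\big|\hat Q^{\pi_r}-Q^{\pi_r}\big|+4H\epsilon+2Hb.\tag{4}$$
Section 5 gives a counterexample to (4). Its derivation bounds the residual $T^{\hat\pi}\bar Q-\bar Q$ only from above. This cannot suffice, since adding a constant to $\bar Q$ lowers the residual as much as we like without changing $\hat\pi$. In Section 3.1, the lower bound needed along $\hat\pi$ is supplied by $T^{\hat\pi}\hat Q-\hat Q\ge-e-2\gamma\epsilon$.

## 4 The Guarantee for DAgger-MC

Let $\tilde\pi$ be the policy of greatest return among $\pi_{1:N}$. Let $\bar\pi$ be their uniform mixture, which draws one of them at the start of a trajectory and follows it throughout.

For a comparison policy $\pi$, let $c^\pi_\nu=\sup_{s,a}D^\pi_\mu(s,a)/\nu(s,a)$, with $0/0=0$. Assume it is finite, as the bound is otherwise vacuous. Then $D^\pi_\mu\le c^\pi_\nu\nu$, and summing over all pairs shows that $c^\pi_\nu\ge1$.

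The average prediction error, the error of the best model in hindsight, and the average regret are
$$\bar\Gamma^{L1}_{prd}=\frac1N\sum_{i=1}^N\delta_i\mathcal L_{\hat P_i},\qquad
\bar\Gamma^{L1}_{mdl}=\inf_{P'\in\mathcal M}\frac1N\sum_{i=1}^N\delta_i\mathcal L_{P'},\qquad
\bar\Gamma^{L1}_{rgt}=\bar\Gamma^{L1}_{prd}-\bar\Gamma^{L1}_{mdl}.$$
Finally, let $\bar\epsilon=\frac1N\sum_{i=1}^N\|\bar Q_i-\hat Q^{\pi_r}_i\|_\infty$.

**Theorem 1.** *For every run of DAgger-MC and every policy $\pi$,*
$$J(\pi)-J(\tilde\pi)\le J(\pi)-J(\bar\pi)\le\frac{2\bar\epsilon+\gamma b}{1-\gamma}+\frac{2\gamma(R_{max}-R_{min})}{(1-\gamma)^3}\,c^\pi_\nu\big(\bar\Gamma^{L1}_{mdl}+\bar\Gamma^{L1}_{rgt}\big).$$

*Proof.* For each $i$,
$$D^\pi_\mu+D^{\pi_i}_\mu\le c^\pi_\nu\big(\nu+D^{\pi_i}_\mu\big)\le4c^\pi_\nu\,\xi_i.$$
Apply Lemma 1 to $\hat P_i$ and $\pi_i$ with $\xi=\xi_i$ and $\kappa=4c^\pi_\nu$. Average over $i$, and note that $J(\tilde\pi)\ge\frac1N\sum_iJ(\pi_i)=J(\bar\pi)$. $\square$

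Theorem 2 of Talvitie (2015) is the same statement with first term $\bar\epsilon_{mc}=(4\bar\epsilon+2b)/(1-\gamma)$ and with $4\gamma$ in place of $2\gamma$ in the second term. Since $\bar\epsilon$, $b$, and $\bar\Gamma^{L1}_{mdl}+\bar\Gamma^{L1}_{rgt}=\bar\Gamma^{L1}_{prd}$ are nonnegative, it follows from Theorem 1.

## 5 Examples

Consider a deterministic system with start state $x$, absorbing states $g$ and $z$, and actions $0,1,2$. From $x$, action $0$ leads to $g$ and the other actions lead to $z$. The reward is $1$ in $g$ and $0$ elsewhere, so $\Delta=1$.

Let $\pi=\pi_r$ always choose action $0$. This policy is optimal, so $b=0$, and $J(\pi)=\gamma H$. The planner uses rollouts of length $l\ge2$ and breaks ties toward the highest-numbered action. All the models below are deterministic, so $\epsilon\le\gamma^lH$, which tends to zero as $l$ grows.

**The coefficient of the prediction error is sharp.** Fix $c\ge1$. Let $\nu$ put mass $(1-\gamma)/c$ on $(x,0)$ and the rest on $(g,0)$, so that $c^\pi_\nu=c$. Take $N=1$, with a model whose only error is to send $(x,0)$ to $z$. The planner chooses action $2$ and loses $\gamma H$.

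No transition enters $x$, so $\delta_1(x,0)=(1-\gamma)\xi_1(x,0)=(1-\gamma)^2/(4c)$. The prediction error at this pair is $2$. The second term of Theorem 1 is therefore exactly $\gamma H$, while the first tends to zero.

**The index must be corrected.** Let $\nu=D^\pi_\mu$. For $j=1,2$, let $M_j$ be the model whose only error is to send $(x,j)$ to $g$. Planning in $M_j$ selects action $j$ and loses $\gamma H$.

Suppose the learner alternates between $M_1$ and $M_2$. If $\xi_i$ were built from $\pi_{i-1}$, then for $i\ge2$ the distribution $\delta_i$ would miss the only pair on which $\hat P_i$ is wrong. Hence $\bar\Gamma^{L1}_{prd}\le2/N$ for any choice of $\pi_0$. The bound would tend to zero as $N$ and $l$ grow, although every policy loses $\gamma H$.

**Inequality (4) is false.** Add a state $y$ with reward $1$, from which action $0$ leads to $g$ and the other actions lead to $z$. Redirect $(x,2)$ to $y$. The policy $\pi=\pi_r$ remains optimal in every state, so $b=0$.

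Let the model make two errors, sending $(x,2)$ to $g$ and $(y,0)$ to $z$. Because $V^{\pi_r}(y)=V^{\pi_r}(g)$, the functions $\hat Q^{\pi_r}$ and $Q^{\pi_r}$ agree everywhere except at $(y,0)$. The planner always chooses action $2$, so it visits $x,y,z$ and loses $\gamma H-\gamma=\gamma^2H$.

However, $\xi^{\pi,\hat\pi}(y,0)=0$, since $\pi$ never visits $y$ and $\hat\pi$ never chooses action $0$. The right side of (4) is thus $4H\epsilon$, which tends to zero. Lemma 1 is unaffected, because it charges for the wrong transition at $(x,2)$ even though the value predicted there is correct.

## 6 Discussion and Future Work

The proof never uses the third component of $\xi_i$. Rollouts could instead start from the mixture $\frac12D^{\pi_i}_\mu+\frac12\nu$ that DAgger already uses. Lemma 1 then applies with $\kappa=2c^\pi_\nu$. This simpler algorithm therefore satisfies Theorem 1 with the coefficient of the prediction error halved again, the errors now being measured under its own training distributions.

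The analyses of Hallucinated DAgger-MC (Talvitie 2017; 2018) begin from a finite-depth form of (4). They use different losses and are not covered by Theorem 1. It would be useful to know whether the argument of Section 3.1 can be adapted to them.

## 7 Conclusions

The agnostic guarantee for DAgger-MC follows by adding four elementary inequalities and observing that the training distribution covers the resulting errors. The argument needs no auxiliary state and no external performance bound. It also improves every constant in the guarantee by a factor of at least two.

## References

Bertsekas, D. P., and Tsitsiklis, J. N. 1996. *Neuro-Dynamic Programming*. Belmont, MA: Athena Scientific.

Kakade, S., and Langford, J. 2002. Approximately optimal approximate reinforcement learning. In *Proceedings of the 19th International Conference on Machine Learning (ICML)*, 267–274.

Kearns, M., and Singh, S. 2002. Near-optimal reinforcement learning in polynomial time. *Machine Learning* 49:209–232.

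Munos, R. 2007. Performance bounds in $L_p$-norm for approximate value iteration. *SIAM Journal on Control and Optimization* 46(2):541–561.

Ross, S., and Bagnell, J. A. 2012. Agnostic system identification for model-based reinforcement learning. In *Proceedings of the 29th International Conference on Machine Learning (ICML)*, 1703–1710. arXiv:1203.1007.

Talvitie, E. 2015. Agnostic system identification for Monte Carlo planning. In *Proceedings of the 29th AAAI Conference on Artificial Intelligence*.

Talvitie, E. 2017. Self-correcting models for model-based reinforcement learning. In *Proceedings of the 31st AAAI Conference on Artificial Intelligence*. arXiv:1612.06018.

Talvitie, E. 2018. Learning the reward function for a misspecified model. In *Proceedings of the 35th International Conference on Machine Learning (ICML)*. arXiv:1801.09624.

Tesauro, G., and Galperin, G. R. 1996. On-line policy improvement using Monte-Carlo search. In *Advances in Neural Information Processing Systems (NIPS)*, 1068–1074.

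Vemula, A.; Song, Y.; Singh, A.; Bagnell, J. A.; and Choudhury, S. 2023. The virtues of laziness in model-based RL: A unified objective and algorithms. In *Proceedings of the 40th International Conference on Machine Learning (ICML)*. arXiv:2303.00694.

Xie, T., and Jiang, N. 2020. $Q^*$ approximation schemes for batch reinforcement learning: A theoretical comparison. In *Proceedings of the 36th Conference on Uncertainty in Artificial Intelligence (UAI)*. arXiv:2003.03924.
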